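# On Convexity Preserving Local Reductions of Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

Near a symmetric $p\times p$ matrix whose $k$-th eigenvalue has multiplicity $r$, the sum of the $k$ largest eigenvalues is a convex function of a submersion into dimension $r(r+1)/2$. We ask whether the inner mapping can be made convex with respect to an order in which the outer function is monotone. If the sum is nonsmooth at the given matrix, then the only $C^2$ submersions with this property are affine bijections, whatever the outer function and the order. Without the submersion requirement, we construct an exact analytic reduction of this kind in dimension $O(r^8)$, independently of $p$ and $k$. For the largest eigenvalue and $p$ large, the least dimension lies between constant multiples of $r^3$ and $r^4$.

*Keywords:* Eigenvalues, convex composite functions, cone reducibility, Ky Fan sums, nuclear norm.

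*2020 Mathematics Subject Classification:* 15A18, 49J52, 52A41, 90C25.

## 1. Introduction

Let $\lambda_1(X)\ge\dots\ge\lambda_p(X)$ be the eigenvalues of a matrix $X$ in the space $\mathbb S^p$ of real symmetric $p\times p$ matrices, and let
$$\Lambda_k(X):=\lambda_1(X)+\dots+\lambda_k(X),\qquad \Lambda_0:=0 .$$
By Fan [6], $\Lambda_k(X)$ is the maximum of $\operatorname{tr}PX$ over orthogonal projections $P$ of rank $k$. In particular, it is convex.

Fix $\bar X\in\mathbb S^p$ and an eigenvalue $\mu$ of $\bar X$ of multiplicity $r$. Let $s$ be the number of eigenvalues greater than $\mu$. Shapiro [13, Section 3] derives directional differentiability and strong semismoothness of eigenvalues from a mapping $\Xi$ into $\mathbb S^r$, constructed in [14] and [2, Example 3.98]. This mapping is analytic near $\bar X$, its differential at $\bar X$ is onto, and $\Xi(X)$ has the eigenvalues $\lambda_{s+1}(X),\dots,\lambda_{s+r}(X)$. Thus, for $1\le j\le r$,
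$$\Lambda_{s+j}(X)=\Lambda_j\big(\Xi(X)+j^{-1}\Lambda_s(X)I_r\big),\tag{1}$$
and the inner mapping is an analytic submersion into a space of dimension $r(r+1)/2$. In this paper we study whether such a reduction can also retain convexity.

**Definition 1.1.** A *representation* of dimension $d$ of a convex function $\varphi:\mathbb S^p\to\mathbb R$ at $\bar X$ is an identity $\varphi=h\circ G$ on an open ball $U$ centered at $\bar X$, where $G:U\to\mathbb R^d$ is $C^2$ and $h:\mathbb R^d\to\mathbb R$ is convex. Its *multipliers* are the vectors $y\in\partial h(G(X))$, $X\in U$. The representation is *convex* if $\langle y,G(\cdot)\rangle$ is convex on $U$ for every multiplier $y$. It is *regular* if $DG(X)^*$ is one-to-one on $\partial h(G(X))$ for every $X\in U$. □

By the chain rule [11, Theorem 10.6],
$$\partial\varphi(X)=DG(X)^*\partial h(G(X)).\tag{2}$$
Regularity therefore means that each subgradient has a unique multiplier. It holds, after shrinking $U$, if $DG(\bar X)$ is onto.

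Given a closed convex cone $K$, the mapping $G$ is called *$K$-convex* if $\langle y,G(\cdot)\rangle$ is convex for all $y$ in the dual cone $K^*$. A representation is convex whenever $G$ is $K$-convex and $h$ is nondecreasing in the order given by $K$. This structure underlies the conjugate calculus of Burke, Hoheisel and Nguyen [3] and, for the componentwise order, the methods of Doikov and Nesterov [5]. Gissler and Hoheisel [7] ask when a suitable cone exists for a given pair $(h,G)$. Here only $\varphi$ is given, and $h$, $G$ and $K$ are all free.

Representation (1) is small and regular, while the trivial one, $G(X)=X$, is convex and regular. We show that at a nonsmooth point the three properties are incompatible, and that the remaining pair can be achieved.

(i) If $\lambda_k(\bar X)=\lambda_{k+1}(\bar X)$, then every regular convex representation of $\Lambda_k$ has $d\ge p(p+1)/2$. Not a single dimension can be saved (Theorem 2.2).

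(ii) The sums $\Lambda_s,\dots,\Lambda_{s+r}$ have convex representations with a common analytic inner mapping and $d=O(r^8)$, independently of $p$ and $s$ (Theorem 3.1). This yields a convex representation of every finite convex spectral function (Corollary 3.2).

(iii) For $\lambda_1$, of multiplicity $r\geq2$, dimension $r^4/24+O(r^3)$ suffices, and $\min\{p-r+1,\,r^3/32\}$ is necessary (Section 4).

The earlier reductions known to us are of three kinds. The exact ones in [2, 14], and the theory of decomposable and cone reducible functions [4, 12], impose no convexity on the inner mapping. Second order models [10] and compressions to fixed subspaces (see [15] for high order results) are approximations. Finally, the Schur complement gives an exact, convex and submersive reduction of the *constraint* $X\preceq0$. We show that this last construction has no analogue for the nuclear norm cone at nonzero matrices of nullity at least two (Theorem 2.3).

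We write $\langle M,N\rangle:=\operatorname{tr}M^\top N$, $\|M\|$ for the Frobenius norm, and $[M,N]:=MN-NM$. The matrix functions associated with $\max\{0,x\}$ and $|x|$ are denoted by $X_+$ and $|X|$. All projections are orthogonal.

## 2. Regular representations

Suppose that a convex representation of $\varphi$ is given. For $X_0\in U$ and $y\in\partial h(G(X_0))$ put $Z:=DG(X_0)^*y$ and
$$\psi(X):=\langle y,G(X)-G(X_0)\rangle-\langle Z,X-X_0\rangle .\tag{3}$$

**Lemma 2.1.** *The function $\psi$ is convex and nonnegative on $U$. If $X\in U$ and $Z\in\partial\varphi(X)$, then $\psi(X)=0$, $y\in\partial h(G(X))$ and $DG(X)^*y=Z$. If the representation is regular, then $\psi=\psi_Z$ depends only on $Z$, and $Z\mapsto\psi_Z$ is affine on each set $\partial\varphi(X)$, $X\in U$.*

**Proof.** The function $\psi$ is convex and vanishes at $X_0$ together with its gradient. With the subgradient inequality for $h$ this gives
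$$0\le\psi(X)\le\varphi(X)-\varphi(X_0)-\langle Z,X-X_0\rangle .$$
If $Z\in\partial\varphi(X)$, the right hand side is zero. Equality on the right then gives $y\in\partial h(G(X))$, and equality on the left gives $D\psi(X)=0$. In the regular case it follows that $y$ is determined by $Z$. So is $\psi$, whose minimum is zero. By (2), the map $Z\mapsto y$ on $\partial\varphi(X)$ is the inverse of an affine bijection. □

We also use the following consequence of convexity. If $\psi(X_2)=0$ and $X_1=(1-\theta)X_0+\theta X_2$ with $0\le\theta<1$, then for small $H$,
$$0\le\psi(X_1+H)\le(1-\theta)\,\psi\big(X_0+(1-\theta)^{-1}H\big).\tag{4}$$
So a direction of zero curvature at one end of a segment of zeros has zero curvature at its interior points.

**Theorem 2.2.** *Suppose that $1\le k<p$ and $\lambda_k(\bar X)=\lambda_{k+1}(\bar X)=\mu$. Let $\varphi$ be a convex function such that*
$$\Lambda_k(X)\le\varphi(X)\le k\mu+\operatorname{tr}(X-\mu I)_+,\qquad X\in\mathbb S^p .\tag{5}$$
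*Then for every regular convex representation of $\varphi$ at $\bar X$ there is an affine mapping $T$ with $T(G(X))=X$ near $\bar X$. In particular, $d\ge p(p+1)/2$. If $DG(\bar X)$ is onto, then $G$ coincides near $\bar X$ with an affine bijection.*

The theorem applies to $\Lambda_k$, and to $\operatorname{tr}X_+$ at matrices of nullity at least two. If $\lambda_k(\bar X)>\lambda_{k+1}(\bar X)$, then $\Lambda_k$ is analytic near $\bar X$ and $d=1$ is possible.

**Proof.** We may assume that $\mu=0$ and that $\bar X$ is diagonal with nonincreasing entries. Let $3\varepsilon$ be the radius of $U$.

For a projection $P$ of rank $k$, let $N_P$ be the cone of symmetric matrices that commute with $P$ and are positive semidefinite on its range and negative semidefinite on its kernel. By (5), $P\in\partial\varphi(X)$ for $X\in N_P$. Hence $\psi_P$ vanishes on $N_P\cap U$ whenever this set is nonempty. We enlarge this zero set in two steps.

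*Step 1.* For $b\in\mathbb R^2$, let $J(b)\in\mathbb S^p$ have the block $\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix}$ in rows and columns $k,k+1$, and zeros elsewhere. Take an orthogonal $Q$ with $\|Q\bar XQ^\top-\bar X\|<2\varepsilon$. For $|b|<\varepsilon/2$ and unit vectors $e\in\mathbb R^2$ define
$$X(b):=Q(\bar X+J(b))Q^\top,\qquad P(e):=Q\big(\operatorname{diag}(I_{k-1},\tfrac12I_2,0)+\tfrac12J(e)\big)Q^\top .$$
Then $P(e)$ is a projection of rank $k$, and $X(te)\in N_{P(e)}$ for $t\ge0$. We claim that $g_e(b):=\psi_{P(e)}(X(b))$ vanishes identically.

All the $P(e)$ lie in $\partial\varphi(X(0))$, so $g_e(b)$ is affine in $e$. It is nonnegative on the unit circle and vanishes at $e=b/|b|$. Therefore
$$g_e(b)=a(b)\big(1-\langle e,b\rangle/|b|\big),\qquad b\ne0,\tag{6}$$
where $a=(g_e+g_{-e})/2$ is $C^2$, nonnegative and independent of $e$.

Since $g_e$ is $C^2$ and $g_e(te)=0$ for $t\ge0$, we have $2a(-te)=g_e(-te)=o(t^2)$ as $t\downarrow0$. This holds for every $e$. Thus $a(b)=o(|b|^2)$, and hence $g_e(b)=o(|b|^2)$.

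Fix $0<t<\varepsilon/2$ and a unit vector $e'\perp e$. Inequality (4), applied along the ray through $e$, gives $g_e(te+\tau e')=o(\tau^2)$. By (6), the same quantity equals $a(te)\tau^2/(2t^2)+o(\tau^2)$. So $a(te)=0$, which proves the claim.

*Step 2.* Put $\bar P:=\operatorname{diag}(I_k,0)$, and let $\mathcal O$ be the set of orthogonal $Q$ with $\|Q\bar XQ^\top-\bar X\|<\varepsilon$. Let $\mathcal S$ consist of the matrices in $N_{\bar P}$ at distance less than $\varepsilon$ from $\bar X$, together with the matrices
$$R(\bar X+J(b))R^\top,\qquad R\in\mathcal O,\quad R\bar P=\bar PR,\quad |b|<\varepsilon/2 .\tag{7}$$
Step 1, applied to $QR$ and $e=(1,0)$, and convexity show that
$$\psi_{Q\bar PQ^\top}=0\quad\text{on}\quad Q(\operatorname{conv}\mathcal S)Q^\top,\qquad Q\in\mathcal O.\tag{8}$$

We show that $\bar X$ is an interior point of $\operatorname{conv}\mathcal S$. Suppose that $M\in\mathbb S^p$ satisfies $\langle M,X-\bar X\rangle\ge0$ on $\mathcal S$. Denote by $M'$ and $M''$ its diagonal blocks of sizes $k$ and $p-k$.

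Rank one perturbations of $\bar X$ within $N_{\bar P}$ give $M'\succeq0\succeq M''$. Taking $X=(1-t)\bar X$ gives $\langle M,\bar X\rangle\le0$, so $M_{ii}=0$ whenever $\bar X_{ii}\ne0$. If $i\le k<l$ and $\bar X_{ii}=\bar X_{ll}=0$, use in (7) the permutation exchanging $i$ with $k$ and $l$ with $k+1$, and take $b=(\pm t,0)$. This gives $M_{ii}=M_{ll}$, so both are zero. Hence $M'=0$ and $M''=0$.

Now take $b=(0,\pm t)$ and block diagonal $R$ near $I$. We obtain $v^\top Mv'=0$, where $v,v'$ are the columns $k,k+1$ of $R$. These vary independently and span the range and the kernel of $\bar P$, respectively. Thus $M=0$, as required.

By (8), there is a neighborhood of $\bar X$ on which $\psi_P=0$ for all projections $P$ near $\bar P$. On this neighborhood each $\langle P,X\rangle$ is an affine function of $G(X)$, by (3). These projections span $\mathbb S^p$. Indeed, a matrix orthogonal to all of them is, by analyticity, orthogonal to every projection of rank $k$. Then any $k$ of its eigenvalues add up to zero, and so it vanishes.

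This gives $T$. If $DG(\bar X)$ is onto, then $d=p(p+1)/2$ and $T$ is invertible. □

For sets there is more freedom than for functions. If the block $X_{22}$ is negative definite, then $X\preceq0$ is equivalent to $X_{11}-X_{12}X_{22}^{-1}X_{21}\preceq0$, and the left hand side is a matrix convex submersion. For the nuclear norm, however, the obstruction persists.

**Theorem 2.3.** *Suppose that $\bar X$ has nullity $r\ge2$. Suppose that near $\bar z:=(\bar X,\operatorname{tr}|\bar X|)$ the cone $\{(X,t):\operatorname{tr}|X|\le t\}$ coincides with $G^{-1}(-K)$, where $K\subset\mathbb R^d$ is a closed convex cone, $G$ is $C^2$ and $K$-convex, and $DG(\bar z)$ is onto. Then $d\ge p(p+1)/2$.*

**Proof.** Since $\operatorname{tr}|X|=2\operatorname{tr}X_+-\operatorname{tr}X$, a linear change of variables lets us consider the epigraph of $\varphi(X):=\operatorname{tr}X_+$. Choose $k$ with $\lambda_k(\bar X)=\lambda_{k+1}(\bar X)=0$, and keep the notation of the preceding proof, with $\varepsilon$ small.

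Let $Z\in\partial\varphi(X_0)$ and $z_0:=(X_0,\varphi(X_0))$. As $G$ is a submersion, the normal vector $(Z,-1)$ equals $DG(z_0)^*y$ for a unique $y$, and $y\in K^*$, $\langle y,G(z_0)\rangle=0$. Put
$$\psi_Z(X,t):=\langle y,G(X,t)\rangle-\langle Z,X\rangle+t .$$
We have $\langle y,G\rangle\le0$ on the epigraph. As in Lemma 2.1, it follows that $\psi_Z$ is convex and nonnegative, and vanishes at $(X,\varphi(X))$ when $Z\in\partial\varphi(X)$. It depends only on $Z$, and is affine in $Z$ on each subdifferential.

Let $P^-$ and $P^+$ project onto the spans of the first $k-1$ and the first $k+1$ columns of $Q$. Both belong to $\partial\varphi(X(0))$, so
$$\psi_{P(e)}+\psi_{P(-e)}=\psi_{P^-}+\psi_{P^+}.$$
Consider the Hessians of these functions at $(X(0),\varphi(\bar X))$, in directions $(H,\tau)$ with $H$ supported on the range of $P^+-P^-$. They are positive semidefinite.

The function $\psi_{P^-}$ vanishes for $H\preceq0$, $\tau=0$, and $\psi_{P^+}$ vanishes for $H\succeq0$, $\tau=\operatorname{tr}H$. The kernels of their Hessians contain the linear spans of these cones. Hence the Hessian of $\psi_{P(e)}$ vanishes on $\{\operatorname{tr}H=\tau=0\}$. It also vanishes in the direction $(QJ(e)Q^\top,1)$. Consequently
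$$g_e(b,\tau):=\psi_{P(e)}\big(X(b),\varphi(\bar X)+\tau\big)=o(|b|^2+\tau^2).$$

Since $\varphi(X(b))=\varphi(\bar X)+|b|$, formula (6) holds for $g_e(b,|b|)$ with a continuous function $a$. Applying (4) along the ray through $(e,1)$ gives $a=0$ as before. Thus (8) holds with $\mathcal S$ replaced by the graph of $\varphi$ over $\mathcal S$, where $Q$ acts on the first component.

The convex hull of this graph has nonempty interior, because $\mathcal S$ affinely spans $\mathbb S^p$ and $\varphi$ is not affine on $\mathcal S$. So the functions $\psi_P$, for $P$ near $\bar P$, vanish on a common open set. There the range of $DG^*$ contains all the vectors $(P,-1)$, which span a space of dimension $p(p+1)/2$. □

In a cone reduction in the sense of [2], $K$ is pointed and $G(\bar z)=0$. The number $d$ is then the codimension of the lineality space of the tangent cone, which here is $r(r+1)/2+1$. The mapping $\Xi$ provides such a reduction. By Theorem 2.3, no $C^2$ cone reduction is $K$-convex when $2\le r<p$.

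## 3. Convex representations of eigenvalue sums

We now give up regularity. Put $\mathcal W:=\{W\in\mathbb S^r:0\preceq W\preceq I\}$ and
$$\mathcal W_j:=\{W\in\mathcal W:|\operatorname{tr}W-j|\le\tfrac12\},\qquad j=0,\dots,r .$$

**Theorem 3.1.** *There are an open ball $U$ centered at $\bar X$ and an analytic function $\Phi:U\times\mathbb S^r\to\mathbb R$ with the following properties.*

(a) *$\Phi(X,\cdot)$ is a polynomial of degree at most four.*

(b) *$\Phi(\cdot,W)$ is convex on $U$ for every $W\in\mathcal W$.*

(c) *$\Lambda_{s+j}(X)=(s+j)\mu+\max_{W\in\mathcal W_j}\Phi(X,W)$ for $X\in U$ and $j=0,\dots,r$.*

*Consequently $\Lambda_s,\dots,\Lambda_{s+r}$ have convex representations with the common inner mapping $G(X):=\Phi(X,\cdot)$, of dimension*
$$d(r):=\binom{r(r+1)/2+4}{4}.$$

**Proof.** The last assertion follows from (a)–(c) by taking for $K$ the cone of polynomials of degree at most four that are nonnegative on $\mathcal W$.

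Assume that $\mu=0$, and write $\delta:=\|X-\bar X\|$. Let $P_+$ and $P_0$ be the spectral projections of $X$ for $\lambda_1,\dots,\lambda_s$ and for $\lambda_{s+1},\dots,\lambda_{s+r}$. They are analytic near $\bar X$ (see [13, Section 2]), and $XP_0=O(\delta)$. Let the columns of $\bar E$ be an orthonormal basis of $\ker\bar X$. Define
$$V:=P_0\bar E(\bar E^\top P_0\bar E)^{-1},\qquad Y:=P_++V(W-\bar E^\top P_+\bar E)V^\top .$$
Thus $Y$ is affine in $W$, and it is the unique matrix such that
$$\bar E^\top Y\bar E=W,\qquad Y=P_++P_0YP_0 .\tag{9}$$
Put $A:=Y^2-Y$, $B:=[X,Y]$ and $\rho^2:=\|A\|^2+\|B\|^2$, and let
$$\Phi(X,W):=f-\|A\|^2+c_1\|B\|^2+c_2\delta^2\rho^2,\qquad f:=\langle3Y^2-2Y^3,X\rangle .\tag{10}$$
The positive constants $c_1,c_2$ are chosen below. The cubic in $f$ is McWeeny's purification polynomial [9], used in a trace functional of this form by Li, Nunes and Vanderbilt [8]. Property (a) is clear.

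*Proof of* (b). Fix $W\in\mathcal W$ and $H\in\mathbb S^p$ with $\|H\|=1$. Dots denote derivatives along $X+tH$. Put
$$\zeta:=\|\dot Y\|,\qquad\gamma:=\|\dot B\|,\qquad\nu:=\rho+\zeta+\gamma .$$
These quantities are bounded. The constants in the following estimates are uniform in $W$, $H$ and $X$ near $\bar X$, and do not depend on $c_1,c_2$.

Define $\Pi M:=M-P_0MP_0$ and $\mathcal LM:=YM+MY-M$. By (9), $\dot Y$ and $\ddot Y$ belong to $\mathcal M:=\{M\in\mathbb S^p:\bar E^\top M\bar E=0\}$. We first show that for some $c>0$,
$$\langle[Y,M],\Pi[X,M]\rangle+\|\Pi\mathcal LM\|^2\ge c\|M\|^2,\qquad M\in\mathcal M .\tag{11}$$
By continuity and compactness it suffices to check positive definiteness at $X=\bar X$. There $X$ and $Y$ have a common eigenbasis, with eigenvalues $\lambda_i$ and $y_i\in[0,1]$. Moreover, $y_i=1$ if $\lambda_i>0$ and $y_i=0$ if $\lambda_i<0$. The entries $M_{il}$ with $\lambda_i=\lambda_l=0$ vanish. Every other $M_{il}^2$ enters the left hand side of (11) with the coefficient
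$$(y_i-y_l)(\lambda_i-\lambda_l)+(y_i+y_l-1)^2 .$$
For $\lambda_i>0$ this is $(1-y_l)(\lambda_i-\lambda_l)+y_l^2>0$, and for $\lambda_i<0$ it is $y_l(\lambda_l-\lambda_i)+(1-y_l)^2>0$. This proves (11).

Next, we have
$$\dot A=\mathcal L\dot Y,\quad\ddot A=\mathcal L\ddot Y+2\dot Y^2,\quad\dot B=[X,\dot Y]+[H,Y],\quad\ddot B=[X,\ddot Y]+2[H,\dot Y].$$
By (9), $\Pi A=\Pi B=0$ identically. Differentiating these identities gives $\Pi\dot A=O(\rho)$ and $\Pi\ddot A,\Pi\ddot B=O(\nu)$. Hence $\Pi\mathcal L\ddot Y$ and $\Pi[X,\ddot Y]$ are $O(\nu)$, and (11) gives $\ddot Y=O(\nu)$. Also, the map $M\mapsto P_0(\mathcal LM)P_0$ vanishes on $\mathcal M$ when $X=\bar X$, so $P_0\dot AP_0=O(\delta\zeta)$. Altogether,
$$\ddot Y,\ \ddot A,\ \ddot B=O(\nu),\qquad\dot A=O(\rho+\delta\zeta).\tag{12}$$

The differential of $Y\mapsto3Y^2-2Y^3$ is the self-adjoint operator
$$\Gamma M:=[Y,[Y,M]]-3(AM+MA).$$
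Therefore
$$\ddot f=\langle\dot Y,\Gamma H\rangle+\langle\ddot Y,\Gamma X\rangle+\big\langle\dot Y,\tfrac{d}{dt}(\Gamma X)\big\rangle .$$
Here $\Gamma X=-[Y,B]-3(AX+XA)$ is $O(\rho)$, and by (12) its derivative is $O(\rho+\gamma+\delta\zeta)$. Since $[Y,H]=[X,\dot Y]-\dot B$, we also have $\Gamma H=[Y,[X,\dot Y]]+O(\rho+\gamma)$. It follows that
$$\ddot f=\langle[Y,\dot Y],[X,\dot Y]\rangle+O(\rho\nu+\zeta\gamma+\delta\zeta^2).$$

Apply (11) to $\dot Y$, using $\Pi\mathcal L\dot Y=O(\rho)$ and $P_0[X,\dot Y]P_0=O(\delta\zeta)$. This bounds the first term from below by $c\zeta^2-O(\rho^2+\delta\zeta^2)$. By (12), the second derivative of $\|A\|^2$ is $O(\rho\nu+\delta\zeta^2)$. Young's inequality now gives a constant $C_0>0$ such that, for small $\delta$,
$$\frac{d^2}{dt^2}\big(f-\|A\|^2\big)\ge\frac c2\zeta^2-C_0(\gamma^2+\rho^2).\tag{13}$$
Again by (12), for some constant $C$,
$$\frac{d^2}{dt^2}\|B\|^2\ge2\gamma^2-C\rho\nu,\qquad\frac{d^2}{dt^2}(\delta^2\rho^2)\ge2\rho^2-C\delta\rho\nu .\tag{14}$$

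Take $c_1:=C_0$. Wherever $\delta$ is small and $c_2\delta\le1$, we obtain
$$\ddot\Phi\ge\frac c2\zeta^2+C_0\gamma^2+(2c_2-C_0)\rho^2-C(c_1+1)\rho(\rho+\zeta+\gamma).$$
This quadratic form in $(\zeta,\gamma,\rho)$ is nonnegative for large $c_2$. Fixing such a $c_2$ and then a small enough ball $U$ proves (b).

*Proof of* (c). Let $k:=s+j$. If $P$ projects onto the span of $k$ leading eigenvectors of $X$, then $W:=\bar E^\top P\bar E$ lies in $\mathcal W$ and has trace $j+O(\delta)$. So $W\in\mathcal W_j$, and $Y=P$ by (9). Hence $A=B=0$ and $\Phi(X,W)=\Lambda_k(X)$.

For the opposite inequality, note that $\Phi(\bar X,W)=\Lambda_k(\bar X)-\|W^2-W\|^2$. For small $\delta$, every maximizer $W$ of $\Phi(X,\cdot)$ on $\mathcal W_j$ is therefore close to a projection of rank $j$. The corresponding $Y$ has $k$ eigenvalues close to 1 and the others close to 0. Its spectral projection for the former is $P=P_++P'$, where $P'\preceq P_0$ has rank $j$.

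The derivative of $3y^2-2y^3$ vanishes at 0 and 1, so
$$Y-P=O(\|A\|),\qquad3Y^2-2Y^3-P=O(\|A\|^2).$$
Both differences are supported on the range of $P_0$, where $X=O(\delta)$. Thus
$$f=\langle P,X\rangle+O(\delta\|A\|^2),\qquad B=[X,P']+O(\delta\|A\|).$$

Choose a number $\tau=O(\delta)$ that weakly separates the $j$ largest of $\lambda_{s+1}(X),\dots,\lambda_{s+r}(X)$ from the others. Write $(X-\tau I)P_0=M_+-M_-$, where $M_\pm\succeq0$ are the positive and negative parts. Then
$$g:=\Lambda_k(X)-\langle P,X\rangle=\langle P_0-P',M_+\rangle+\langle P',M_-\rangle .$$
For a projection $R$ and $M\succeq0$ we have $\|[M,R]\|^2\le4\|M\|\langle R,M\rangle$. Since $M_\pm=O(\delta)$ and $[X,P']=-[M_+,P_0-P']-[M_-,P']$, it follows that $\|[X,P']\|^2=O(\delta g)$. Substituting in (10), with $c_1,c_2$ now fixed, gives
$$\Phi(X,W)-\Lambda_k(X)\le-(1-O(\delta))\,(g+\|A\|^2)\le0$$
for small $\delta$. □

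When $\mu=0$, maximizing $\Phi(X,\cdot)$ over all of $\mathcal W$ gives $\operatorname{tr}X_+$. More generally, one inner mapping serves all convex spectral functions.

**Corollary 3.2.** *Let $r_1,\dots,r_q$ be the multiplicities of the distinct eigenvalues of $\bar X$. There is an analytic mapping $G$, into dimension $1+d(r_1)+\dots+d(r_q)$, with the following property. For every permutation invariant convex $\theta:\mathbb R^p\to\mathbb R$, the function $\theta(\lambda_1(X),\dots,\lambda_p(X))$ has a convex representation at $\bar X$ with inner mapping $G$.*

**Proof.** Let $G$ consist of the trace and the mappings of Theorem 3.1 for the $q$ eigenvalues, on a common ball $U$. Write $\lambda(X)$ for the vector of eigenvalues.

By the rearrangement inequality, $\theta$ has a subgradient with nonincreasing coordinates at each $\lambda(X)$. These subgradients $c$ form a bounded set as $X$ ranges over $U$. On $U$, the value $\theta(\lambda(X))$ is the supremum over this set of
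$$\langle c,\lambda(X)\rangle-\theta^*(c)=\sum_{k<p}(c_k-c_{k+1})\Lambda_k(X)+c_p\operatorname{tr}X-\theta^*(c),$$
where $\theta^*$ is the conjugate of $\theta$. Substitute the formulas of Theorem 3.1(c). Since $c_k\ge c_{k+1}$, the resulting outer function is finite, convex and nondecreasing for the cone $K_1\times\dots\times K_q\times\{0\}$, where the $K_i$ are the cones from the proof of that theorem. The mapping $G$ is convex for the same cone. □

For bounded multiplicities this dimension is $O(p)$.

## 4. The largest eigenvalue

In this section $s=0$ and $r\ge2$. After a translation we assume that $\mu=0$.

**Proposition 4.1.** *The function $\lambda_1$ has a convex representation at $\bar X$, with analytic inner mapping, of dimension $\binom{r+3}4+\binom{r+1}2+1$.*

**Proof.** In the proof of Theorem 3.1 take $W=xx^\top$ with $\frac12\le|x|^2\le1$. Then $Y=vv^\top$ with $v=Vx$, and $A=\alpha Y$ with $\alpha:=|v|^2-1$. Replace (10) by
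$$(1-\alpha)v^\top Xv-\alpha^2+c_1\|B\|^2+c_2\delta^2(\alpha^2+\|B\|^2).$$
This is an even polynomial of degree at most four in $x$, and such polynomials form a space of the stated dimension. The first term equals $f+2\alpha^2v^\top Xv$.

Since $\alpha=\operatorname{tr}A/|v|^2$, the quantities $|\alpha|$ and $\|A\|$ are comparable, and $\alpha$ satisfies the estimates (12) in place of $A$. The second derivative of $\alpha^2(2v^\top Xv-1)$ is therefore $O(\rho\nu+\delta\zeta^2)$. So (13) and (14) hold for the new terms, with $\rho^2=\alpha^2+\|B\|^2$, and convexity follows as before.

The proof of (c) applies as well. Indeed, $v^\top Xv=O(\delta)$, the polynomial equals $-(|x|^2-1)^2$ at $\bar X$, and the matrix $W$ at which equality was obtained has rank one. □

We now show that the order $r^2$ of (1) cannot be retained, even without regularity.

**Lemma 4.2.** *Let $\mathcal E$ be a linear space of quadratic forms on $\mathbb S^r$. Suppose that for every $v$ in a subset of positive measure of the unit sphere there is $S\in\mathbb S^r$, with kernel $\mathbb Rv$, such that the form $H\mapsto v^\top HSHv$ belongs to $\mathcal E$. Then $\dim\mathcal E\ge r^3/32$.*

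**Proof.** The condition on $(v,S)$ is semialgebraic and invariant under scaling of $v$. A semialgebraic set of positive measure has interior points, semialgebraic selections exist, and they are analytic on a dense open subset [1]. So we may take $S=S(v)$ analytic for $v=(1,x)$, with $x$ in a ball of $\mathbb R^{r-1}$ centered at some $x^0$.

Put $T_{ab,cd}:=S_{ab}v_cv_d+S_{cd}v_av_b$. Up to nonzero constant factors, the coefficients of the form $v^\top HSHv$ are the functions $T_{ab,cd}+T_{ad,bc}$. Four indices have three pairings, and three numbers are linear combinations of their pairwise sums. Hence each $T_{ab,cd}$ lies in the span $\mathcal F$ of these coefficients, and $\dim\mathcal F\le\dim\mathcal E$.

For $M\in\mathbb S^r$ put $q_M:=v^\top Mv$ and $g_M:=\langle M,S(v)\rangle$. We have shown that
$$q_Mg_{M'}+q_{M'}g_M\in\mathcal F,\qquad M,M'\in\mathbb S^r.\tag{15}$$
The functions $g_M$ span a space of dimension at least $r$, because $(t,x)\mapsto tS(v)$ is continuous and one-to-one for $t>0$.

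Give $\mathbb Z^{r-1}$ the graded lexicographic order. The *initial exponent* of a nonzero analytic function is the least exponent in its Taylor series at $x^0$. Functions with distinct initial exponents are linearly independent.

Any two filtrations of a finite dimensional space have a common adapted basis. So $\mathbb S^r$ has a basis $M_1,\dots,M_n$, where $n=r(r+1)/2$, such that the $q_i:=q_{M_i}$ have distinct initial exponents $a_i$ and the nonzero $g_i:=g_{M_i}$ have distinct initial exponents $b_i$. Scale the basis so that each $q_i$ has initial coefficient 1. After replacing $S$ by $-S$ if necessary, at least half of the nonzero $g_i$ have a positive initial coefficient. Discard the indices where this coefficient is negative. At least $n/2$ indices remain, and at least $r/2$ of them have $g_i\ne0$.

Number the remaining indices so that $b_i-a_i$ is nondecreasing, with those having $g_i=0$ last. Put $m:=\lceil r/4\rceil$. For $j\le m$ and $i\ge j$, the function $q_ig_j+q_jg_i$ has initial exponent $a_i+b_j$. Each $j$ thus gives at least $n/2-(j-1)$ exponents.

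The $a_i$ have degree at most two. Two distinct translates of the set of such exponents share at most $r$ points: after homogenization, the common points correspond to quadratic monomials in $r$ variables divisible by one fixed variable. By (15),
$$\dim\mathcal F\ge\frac{mn}2-\binom m2(r+1)=\frac{(r+1)m(r-2m+2)}4\ge\frac{r^3}{32}.\qquad\square$$

**Theorem 4.3.** *Suppose that $\lambda_1(\bar X)$ has multiplicity $r\ge2$. Then every convex representation of $\lambda_1$ at $\bar X$ has dimension*
$$d\ge\min\{p-r+1,\ r^3/32\}.$$

**Proof.** Suppose that $d\le p-r$. For an $r$-dimensional subspace $L$ with projection $P_L$, put $X_L:=(I-P_L)\bar X(I-P_L)$. For $L$ in an open neighborhood $\mathcal N$ of $\ker\bar X$, the matrix $X_L$ lies in $U$ and has leading eigenspace $L$.

The matrices at which $\lambda_1$ is simple and $DG$ has locally constant rank form an open dense subset of $U$. By conjugating one of them, close to $\bar X$, we find a nonempty open set $\Omega$ of unit vectors with two properties. Each $v\in\Omega$ is a leading eigenvector of such a matrix $X$, and lies in some $L\in\mathcal N$.

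Fix such $v$ and $X$, and take $y\in\partial h(G(X))$. Let $\psi$ be the function (3), for which $Z=vv^\top$. For $e\perp v$ put $H_e:=ve^\top+ev^\top$. By convexity,
$$\mathcal K:=\{e\perp v:D^2\psi(X)[H_e,H_e]=0\}$$
is a linear space.

Suppose that $e\ne0$ and $DG(X)H_e=0$. By the constant rank theorem, $H_e$ is tangent to a curve on which $G$ is constant. The function $\lambda_1-\langle y,G\rangle$ is constant on this curve and has zero gradient at $X$. Hence
$$D^2\psi(X)[H_e,H_e]=D^2\lambda_1(X)[H_e,H_e]=2e^\top(\lambda_1(X)I-X)^\dagger e>0,$$
where $\dagger$ denotes the pseudoinverse. So $e\mapsto DG(X)H_e$ is one-to-one on $\mathcal K$, and $\dim\mathcal K\le d\le p-r$.

It follows that $L\cap\mathcal K=\{0\}$ for almost every $L\in\mathcal N$ containing $v$. The segment from $X_L$ to $X$ extends beyond $X$ with $v$ still a leading eigenvector, and $\psi$ vanishes on it. By Lemma 2.1 and (4), for these $L$ we have $y\in\partial h(G(X_L))$, $DG(X_L)^*y=vv^\top$ and
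$$\langle y,D^2G(X_L)[H_e,H_e]\rangle>0\qquad\text{for all }0\ne e\in L\cap v^\perp .\tag{16}$$

The pairs $(v,L)$ admitting a vector $y$ with these three properties form a $\sigma$-compact, hence measurable, set. By Fubini's theorem, some $L\in\mathcal N$ has such a $y$ for all $v$ in a subset of positive measure of its unit sphere.

Identify the symmetric matrices supported on this $L$ with $\mathbb S^r$. The forms
$$H\mapsto\langle y,D^2G(X_L)[H,H]\rangle,\qquad y\in\mathbb R^d,$$
make up a space $\mathcal E$ of dimension at most $d$. For $v$ and $y$ as above, the form is positive semidefinite. By Lemma 2.1 it vanishes when $v$ is a leading eigenvector of $H$, and hence on the span $\{H:Hv\in\mathbb Rv\}$ of such matrices. By (16) it therefore equals $v^\top HSHv$ for some $S$ with kernel $\mathbb Rv$. Lemma 4.2 gives $d\ge r^3/32$. □

For $p\ge r+r^3/32$, the least dimension of a convex representation of $\lambda_1$ thus lies between $r^3/32$ and $r^4/24+O(r^3)$. We have not determined the exact exponent.

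**Example 4.4.** Let the largest eigenvalue of $\bar X$ be double, and let $p\ge3$. Formula (1) is a regular representation of $\lambda_1$ of dimension 3. By Theorem 2.2, the least dimension of a regular convex representation is $p(p+1)/2$. By Proposition 4.1, there is a convex representation of dimension 9 for every $p$.

No convex representation has dimension 3 or less. Indeed, $\partial\lambda_1(\bar X)$ spans a space of dimension 3, so (2) would make $DG(\bar X)$ onto, contrary to Theorem 2.2. □
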